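# Kolmogorov's theorem at every finite order does not make every hierarchy of beliefs a type

Claude

*Autonomous unpublished manuscript*

## Abstract

Pintér (2008) claims that over any measurable parameter space every coherent hierarchy of beliefs is a type. This conflicts with the example of Heifetz and Samet (1999), whose parameter space already violates Kolmogorov's extension theorem. We examine how much of the claim can be saved, for finitely many (at least two) players and parameter spaces $S\subseteq[0,1]$. We construct in ZFC an $S$ such that Kolmogorov's theorem holds for $S$ and for each of its finite order beliefs spaces, yet some hierarchy is not a type. Moreover, each order gives a strictly stronger condition than the previous one. In the other direction, there is a Bernstein set over which every hierarchy is a type. The property that every hierarchy is a type is not preserved by products. Under the continuum hypothesis, the factors that always preserve it are exactly the universally measurable ones. Finally, we give an $\varepsilon$-complete hierarchy that is not a type, so the extension theorem used by Pintér is false as he states it.

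## 1 Introduction

A player who is uncertain about the parameters of a game has a belief about them, a belief about them and the other players' beliefs, and so on. Harsányi (1967–68) proposed to summarize such a hierarchy by a type. The summary excludes nothing if every hierarchy is generated by some type. (Hierarchies are always coherent in this paper.) This is so if the parameter space $S$ is Polish (Brandenburger and Dekel, 1993). It is also so if $S$ is compact or Hausdorff and only regular beliefs are admitted (Mertens and Zamir, 1985; Heifetz, 1993).

In the purely measurable framework, Heifetz and Samet (1998) show that a universal type space exists, and Heifetz and Samet (1999) show that it can miss a hierarchy. Pintér (2008) disputes their example and claims that no hierarchy is missed, whatever $S$ is. The claim is false, and the examples below are built with Pintér's own definition of a hierarchy. Three questions arise about how far it can be carried.

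1. Is a failure of Kolmogorov's extension theorem, on $S$ or on a space of finite order beliefs, the only obstacle?
2. Is universal measurability of $S$ necessary?
3. Is $\varepsilon$-completeness, the condition on which Pintér's argument rests, sufficient?

We answer all three in the negative, in ZFC, for any finite number of at least two players and with $S\subseteq[0,1]$.

Let $(K_n)$ say that Kolmogorov's theorem holds for sequences whose terms consist of a state of nature and the opponents' $n$th order beliefs. Thus $(K_0)$ is Kolmogorov's theorem for $S$. Every $(K_n)$ is necessary for all hierarchies to be types. Our main result is that these conditions grow strictly stronger with $n$, and that even all of them together are not sufficient.

| Parameter space | Finite $n$ for which $(K_n)$ holds | Every hierarchy is a type | Universally measurable |
|---|---|---|---|
| Borel or analytic | all | yes | yes |
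| Bernstein set of Theorem 7 | all | yes | no |
| $S_\infty$ of Theorem 7 | all | no | no |
| $S_k$ of Theorem 7 | $n<k$ | no | no |
| Heifetz and Samet (1999) | none | no | no |

*Table 1: Where every hierarchy is a type.*

The intuition is that Fubini's theorem fails for outer measure. A belief nested $d$ times tests the parameter space by $d$ successive conditions of full outer measure, and these cannot be merged into fewer. We use this to hide a nonmeasurable set in $S$ so that it first causes an obstruction at order $d$. Hiding the terms of a decreasing sequence at larger and larger orders defeats every finite order condition.

Several ingredients are classical. Decreasing sets of full outer measure with empty intersection go back to Andersen and Jessen (1948), and Heifetz and Samet (1999) turned them into a hierarchy. Our transfinite induction is of Bernstein's kind and uses a theorem of Mycielski (1967). The "marked" sequences of Section 4 are modelled on the sets of Kuratowski (1951). Section 5 and Appendix B adapt Sierpiński's well-ordering constructions (see Sierpiński, 1934). The implications in Theorem 7 are elementary; the contribution is the examples showing that they are strict.

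Sections 2 and 3 introduce the setting and state the results, which are proved in Section 4. Section 5 discusses related papers and answers question 3. Section 6 concludes. Two technical proofs are in the appendices.

## 2 The type space

*Notation.* Let $\mathbb N=\{0,1,\dots\}$ and $I=[0,1]$, let $\lambda$ be Lebesgue measure, and let $\mathfrak c=\#I$. The set $\Delta(Y)$ of probability measures on $Y$ carries the $\sigma$-field generated by the maps $\mu\mapsto\mu(B)$. Products carry the product $\sigma$-field and subsets the trace $\sigma$-field. We write $\varphi_*\mu$ for an image measure and $\mu^*$ for outer measure. A set is *$\mu$-thick* if its outer measure is $1$.

The set $N$ of players is finite. Each player has $m=\#N-1\ge1$ opponents, numbered $1,\dots,m$.

**Assumption 1.** A parameter space $S$ is a nonempty subset of a standard Borel space $X$. We fix $s_0\in S$.

Up to isomorphism, these are the nonempty subsets of $I$.

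**Definition 2.** A *type space* consists of measurable spaces $T_i$ and measurable maps $f_i:T_i\to\Delta(S\times\prod_{j\ne i}T_j)$, $i\in N$.

We use four standard facts about standard Borel spaces $Y,Y'$. Numbers refer to Kechris (1995).

**(F1)** For $A\subseteq Y$, the inclusion induces a measurable isomorphism of $\Delta(A)$ onto $\{\mu\in\Delta(Y):A\text{ is }\mu\text{-thick}\}$. It preserves the outer measures of subsets of $A$. We identify these two spaces.

**(F2)** If $\varphi:Y\to Y'$ is Borel and $A\subseteq Y'$, then $\mu^*(\varphi^{-1}A)=(\varphi_*\mu)^*(A)$. Indeed, a Borel set that misses $\varphi^{-1}A$ has an analytic, hence measurable, image that misses $A$.

**(F3)** If $Q\subseteq Y'\times Y$ is Borel, then $(y',\mu)\mapsto\mu(Q_{y'})$ is Borel. If $Q$ is analytic, then $\{(y',\mu):\mu(Q_{y'})=1\}$ is analytic (17.25, 29.26).

**(F4)** A Borel subset of $Y\times Y'$ with nonempty countable sections is a countable union of graphs of Borel maps $Y\to Y'$ (Lusin–Novikov, 18.10). Given $\mu\in\Delta(Y)$, an analytic subset of $Y\times Y'$ has a Borel selection on a Borel set that differs from its projection by a $\mu$-null set (Jankov–von Neumann, 18.1).

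**Lemma 3.** *If $A\subseteq Y$ is universally measurable, then so is $\Delta(A)\subseteq\Delta(Y)$, and $\Delta(A\cap A')=\Delta(A)\cap\Delta(A')$ for every $A'\subseteq Y$. Otherwise there is an atomless $\nu\in\Delta(Y)$ for which both $A$ and $Y\setminus A$ are thick.*

*Proof.* Let $A$ be universally measurable and $P\in\Delta(\Delta(Y))$. Choose Borel sets $B_0\subseteq A\subseteq B_1$ whose difference is null for the barycenter of $P$. For $P$-almost all $\mu$, we have $\mu\in\Delta(A)$ if and only if $\mu(B_0)=1$. So $\Delta(A)$ is $P$-measurable. The identity holds because a set of measure one meets a thick set in a thick set.

If $A$ is not $\mu$-measurable, normalize $\mu$ on the difference of a Borel envelope and a Borel kernel of $A$. The result has no atom, since an atom would lie in both $A$ and its complement. ∎

## 3 The beliefs space

The following is Definition 13 of Pintér (2008), in shorter notation.

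**Definition 4.** Let
$$W_0(S)=S,\qquad W_{n+1}(S)=S\times\Delta(W_n(S))^m .$$
Define $q_n:W_{n+1}(S)\to W_n(S)$ by $q_0(s,\mu_1,\dots,\mu_m)=s$ and
$$q_{n+1}(s,\mu_1,\dots,\mu_m)=(s,(q_n)_*\mu_1,\dots,(q_n)_*\mu_m).$$
A *hierarchy* is a sequence $\mu_n\in\Delta(W_n(S))$ with $(q_n)_*\mu_{n+1}=\mu_n$. Let $\Theta$ be the space of hierarchies. Then $W_\infty(S)=S\times\Theta^m$ is the inverse limit of the spaces $W_n(S)$, with projections $p_n$.

We abbreviate $(s,\mu,\dots,\mu)$ to $\langle s,\mu\rangle$.

A type $t\in T_i$ generates a hierarchy $(v^i_n(t))_n$. Here $v_0^i(t)$ is the marginal of $f_i(t)$ on $S$, and $v^i_{n+1}(t)$ is the image of $f_i(t)$ under $(s,(t_j)_{j\neq i})\mapsto(s,(v^j_n(t_j))_{j\ne i})$. A hierarchy *is a type* if it arises in this way. We study the property

**(H)** every hierarchy over $S$ is a type.

By (F1), $W_n(S)$ is a subset of the standard Borel space $W_n(X)$ for every $n\le\infty$. The sets $p_n^{-1}W_n(S)$ decrease to $W_\infty(S)$.

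**Lemma 5.** *(H) holds if and only if, for every $\mu\in\Delta(W_\infty(X))$,*
$$p_n^{-1}W_n(S)\text{ is }\mu\text{-thick for all }n\in\mathbb N\quad\Longrightarrow\quad W_\infty(S)\text{ is }\mu\text{-thick}.\tag{1}$$

*Proof.* The hierarchy of a type $t$ is the sequence of marginals of a measure on $W_\infty(S)$, namely the image of $f_i(t)$ under the state and the opponents' hierarchies.

Conversely, suppose that every hierarchy $\theta$ has such an extension $f(\theta)$. It is unique, and it is measurable in $\theta$ by the monotone class theorem. So $T_i=\Theta$ and $f_i=f$ define a type space. By induction on the order, $\theta$ generates itself.

Finally, by Kolmogorov's theorem for standard Borel spaces, the hierarchies over $X$ correspond bijectively to the measures $\mu$ on $W_\infty(X)$. By (F1) and (F2), the left side of (1) says that $\mu$ comes from a hierarchy over $S$. The right side says that this hierarchy extends to $W_\infty(S)$. ∎

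Pintér's type spaces need not be products. This makes no difference: they include those of Definition 2, and the first paragraph of the proof applies to them too.

**Definition 6.** A measurable space $A$ has the *Kolmogorov property* if every consistent sequence of probability measures on the powers $A^n$ extends to $A^{\mathbb N}$. For $n\le\infty$, condition $(K_n)$ says that $W_n(S)$ has this property.

For a subset $A$ of a standard Borel space $Y'$, facts (F1) and (F2) give the following equivalent form. For every standard Borel probability space $(Y,\mu)$ and all Borel maps $\varphi_i:Y\to Y'$,
$$\bigcap_{i\le n}\varphi_i^{-1}A\text{ is thick for all }n\quad\Longrightarrow\quad\bigcap_{i\in\mathbb N}\varphi_i^{-1}A\text{ is thick}.\tag{2}$$

Write (UM) for universal measurability of $S$. A *Bernstein set* is a subset of $I$ such that it and its complement both meet every uncountable Borel set. Such a set fails (UM).

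**Theorem 7.** *Under Assumption 1,*
$$(\mathrm{UM})\Rightarrow(\mathrm H)\Leftrightarrow(K_\infty)\Rightarrow\cdots\Rightarrow(K_2)\Rightarrow(K_1)\Rightarrow(K_0).$$
*Moreover, the following subsets of $[0,1]$ exist:*

1. *for each $k\in\mathbb N$, a set $S_k$ that satisfies $(K_n)$ for all $n<k$, but not $(K_k)$;*
2. *a set $S_\infty$ that satisfies $(K_n)$ for all $n\in\mathbb N$, but not (H);*
3. *a Bernstein set that satisfies (H).*

The second theorem shows that the gain beyond (UM) can be lost when two sources of uncertainty are combined.

**Theorem 8.** *For parameter spaces as in Assumption 1:*

1. *There are $S,S'$ satisfying (H) such that $S\times S'$ fails $(K_0)$.*
2. *If $S$ satisfies (UM) and $S'$ satisfies (H), then $S\times S'$ satisfies (H).*
3. *Assume the continuum hypothesis. If $S$ fails (UM), then there is an $S'$ satisfying (H) such that $S\times S'$ fails $(K_0)$.*

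## 4 The proofs of Theorems 7 and 8

We first prove the implications. We then construct one function from which all the examples of Theorem 7 are defined.

**Lemma 9.** *$(K_{n+1})$ and $(K_\infty)$ each imply $(K_n)$, and (H) is equivalent to $(K_\infty)$.*

*Proof.* Define Borel maps $e_n:W_n(X)\to W_{n+1}(X)$ by $e_0(s)=\langle s,\delta_{s_0}\rangle$ and
$$e_{n+1}(s,\mu_1,\dots,\mu_m)=(s,(e_n)_*\mu_1,\dots,(e_n)_*\mu_m).$$
By induction and (F2), $q_ne_n$ is the identity and $e_n^{-1}W_{n+1}(S)=W_n(S)$. Iterating gives Borel maps $\iota_n:W_n(X)\to W_\infty(X)$ such that $p_n\iota_n$ is the identity and $\iota_n^{-1}W_\infty(S)=W_n(S)$. Property (2) passes to Borel preimages, which proves the first assertion. Applying (2) to the maps $\iota_np_n$ shows that $(K_\infty)$ implies (1).

For the converse, define $c_n:W_\infty(X)^{\mathbb N}\to W_n(X)$ by $c_0=s_0$ and
$$c_{n+1}(w_0,w_1,\dots)=\big\langle s_0,\ \tfrac12\delta_{p_n(w_0)}+\tfrac12\delta_{c_n(w_1,w_2,\dots)}\big\rangle .$$
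Since $q_nc_{n+1}=c_n$, these maps define a Borel map $c$ into $W_\infty(X)$. By induction, $c_n(w)\in W_n(S)$ if and only if $p_{n-1-i}(w_i)\in W_{n-1-i}(S)$ for all $i<n$. Hence $c_n(w)\in W_n(S)$ whenever $w_0,\dots,w_{n-1}\in W_\infty(S)$. Also, $c(w)\in W_\infty(S)$ if and only if every $w_i$ is in $W_\infty(S)$.

Given $\mu$ and $\varphi_i$ as in (2), apply (1) to the image of $\mu$ under $c\circ(\varphi_i)_i$ and use (F2). ∎

**Lemma 10.** *Part 2 of Theorem 8 holds. In particular, (UM) implies (H).*

*Proof.* Let $S'\subseteq X'$. By Lemma 3 and induction, $W_n(S\times X')$ is universally measurable and
$$W_n(S\times S')=W_n(S\times X')\cap W_n(X\times S').$$
The projection onto $X'$ induces Borel maps $W_n(X\times X')\to W_n(X')$, $n\le\infty$, that commute with the $p_n$. By (F2), the preimage of $W_n(S')$ is $W_n(X\times S')$.

Suppose the left side of (1) holds for $S\times S'$. Then $W_\infty(S\times X')$ has measure one. By (F2) and (H) for $S'$, the set $W_\infty(X\times S')$ is thick. So their intersection is thick. For the last assertion, take $S'$ to be a point. ∎

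Let $L$ be the standard Borel space of finite sequences from $I$, including the empty one $\varnothing$. Its elements are *labels*. Let $V=I^{\mathbb N}\times\mathbb N$. For $f:L\to V$ and $u\in L$, let $M_f(u)\subseteq I$ be the range of the first component of $f(u)$, and let $h_f(u)$ be its second component. Thus $M_f(u)$ is countable.

**Definition 11.** A *test* consists of a standard Borel probability space $(Y,\mu)$, a countable set $C\subseteq L$, and Borel maps $\ell_i:Y\to L$ and $v_i:Y\to V$, $i\in\mathbb N$, such that

- $\ell_i(y)=\ell_j(y)$ implies $v_i(y)=v_j(y)$;
- $\mu(\ell_i=u)=0$ for all $i$ and all $u\notin C$.

A function $f:L\to V$ *passes* the test if there is a $y$ such that $f(\ell_i(y))=v_i(y)$ whenever $\ell_i(y)\notin C$.

**Lemma 12.** *Some function $g:L\to V$ passes every test.*

The proof is in Appendix A. Fix such a $g$, and let $\mathbb F$ be the set of functions that differ from $g$ at only countably many labels. Every $f\in\mathbb F$ passes every test. To see this, first discard the null set of those $y$ for which some $\ell_i(y)\notin C$ is a label where $f\ne g$.

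We identify $x\in I$ with the label $(x)$ and put $h(x)=h_g(x)$. Tests with $\ell_i(x)=x$ and constant values, on Borel sets of positive measure, show that
$$\{x\in I:h(x)=n\}\text{ is thick for every }n\text{ and every atomless measure on }I.\tag{3}$$

**Definition 13.** A *labelled space* is a standard Borel space $Y$ with Borel maps $\ell_i:Y\to L$, $i\in\mathbb N$, such that $\operatorname{lab}(y)=\{\ell_i(y):i\in\mathbb N\}$ always contains $\varnothing$. A family $(A^f)_{f\in\mathbb F}$ of subsets of $Y$ is *local* if there is an analytic set $R\subseteq Y\times V^{\mathbb N}$ such that
$$A^f=\{y:(y,(f(\ell_i(y)))_i)\in R\}\quad\text{for all }f\in\mathbb F .$$

A finite product is labelled by the union of the labels of the coordinates. The space $\Delta(Y)$ is labelled by
$$\operatorname{lab}(\mu)=\{u\in L:\mu\{y:u\in\operatorname{lab}(y)\}>0\}.$$
This set is countable, since it consists of the atoms of the measures $(\ell_i)_*\mu$. It has a Borel enumeration by (F3) and (F4). Hence, if $X$ is labelled, so is every $W_n(X)$ with $n\in\mathbb N$.

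For a local family and a countable set $C\subseteq L$, put
$$A^{f,C}=\bigcup\{A^{f'}:f'\in\mathbb F,\ f'=f\text{ on }C\}.$$
This is the projection of the analytic set $R^{f,C}$ of those $(y,v)\in R$ that satisfy
$$v_i=v_j\ \text{ if }\ell_i(y)=\ell_j(y),\qquad v_i=f(\ell_i(y))\ \text{ if }\ell_i(y)\in C.\tag{4}$$
Indeed, such a $v$ is realized by changing $f$ on the countable set $\operatorname{lab}(y)\setminus C$. In particular, $A^{f,C}$ is analytic.

**Lemma 14.** *If $(A^f)$ is local and $C\supseteq\operatorname{lab}(\mu)$ is countable, then $\mu^*(A^f)=\mu(A^{f,C})$ for every $f\in\mathbb F$.*

*Proof.* We have $A^f\subseteq A^{f,C}$. Suppose that a Borel set $B\supseteq A^f$ has $\mu(A^{f,C}\setminus B)>0$. By (F4), there are a Borel set $Y'\subseteq A^{f,C}\setminus B$ of positive measure and a Borel map $v$ with $(y,v(y))\in R^{f,C}$ for $y\in Y'$.

With $\mu$ normalized on $Y'$, these data form a test. Since $f$ passes it, and by (4), some $y\in Y'$ has $f(\ell_i(y))=v_i(y)$ for all $i$. Then $y\in A^f\subseteq B$, a contradiction. ∎

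**Lemma 15.** *If $(A^f)$ is local, then so are $(\Delta(A^f))$ and $(W_n(A^f))$, $n\in\mathbb N$.*

*Proof.* Let $\ell'_j$ enumerate the labels of $\Delta(Y)$. Let $Q$ be the set of $(\mu,z,y)\in\Delta(Y)\times V^{\mathbb N}\times Y$ for which there is a $v$ with $(y,v)\in R$ and
$$v_i=v_j\ \text{ if }\ell_i(y)=\ell_j(y),\qquad v_i=z_j\ \text{ if }\ell_i(y)=\ell'_j(\mu).$$
The set $Q$ is analytic. By (F3), so is $R'=\{(\mu,z):\mu(Q_{\mu,z})=1\}$.

For $z=(f(\ell'_j(\mu)))_j$ we have $Q_{\mu,z}=A^{f,\operatorname{lab}(\mu)}$. By Lemma 14, $R'$ witnesses that $(\Delta(A^f))$ is local. Finite products of local families are local, so the rest follows by induction. ∎

Call a preorder $\preceq$ on $V$ *countably directed* if every countable subset of $V$ has an upper bound. A family is *$\preceq$-monotone* if $A^f\subseteq A^{f'}$ whenever $f\preceq f'$ pointwise. Monotonicity passes from $(A^f)$ to $(W_n(A^f))$.

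**Lemma 16.** *Let $\preceq$ be countably directed. For $n\in\mathbb N$, let $(A_n^f)$ be a local $\preceq$-monotone family on $Y_n$. Let $(Y,\mu)$ be a standard Borel probability space and $\varphi_n:Y\to Y_n$ Borel. If each $\varphi_n^{-1}A_n^g$ is thick, then so is their intersection.*

*Proof.* Label $y\in Y$ by $\bigcup_n\operatorname{lab}(\varphi_n(y))$. The families $B_n^f=\varphi_n^{-1}A_n^f$ and $B^f=\bigcap_nB_n^f$ are local. Let $C=\operatorname{lab}(\mu)$. By Lemma 14, almost every $y$ lies in all the sets $B_n^{g,C}$.

For such a $y$, choose $f_n\in\mathbb F$, equal to $g$ on $C$, with $y\in B_n^{f_n}$. Put $f(u)=g(u)$ at every label where all the $f_n$ agree with $g$. At each of the countably many other labels, let $f(u)$ be an upper bound of the values $f_n(u)$. Then $f\in\mathbb F$, $f=g$ on $C$, and $y\in B^f$.

Thus $\mu(B^{g,C})=1$, and $B^g$ is thick by Lemma 14. ∎

**Corollary 17.** *If $(A^f)$ is local and monotone for a countably directed preorder, and $A^g\ne\emptyset$, then $A^g$ satisfies (H).*

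*Proof.* Apply Lemma 16 to the families $(W_n(A^f))$ and the maps $p_n$. This gives (1). ∎

For $b\in\mathbb N$ we use the countably directed preorder
$$(a,n)\preceq_b(a',n')\iff\operatorname{range}(a)\subseteq\operatorname{range}(a')\ \text{ and }\ \min(n,b)\le\min(n',b).$$

We now define the main example. For $y=(y_0,\dots,y_p)\in L$, write $y^j=(y_0,\dots,y_j)$. Call $y$ *$f$-marked* if $y_{j+1}\in M_f(y^j)$ for some $j<p$. Given a sequence $(d_n)$ in $\mathbb N$, let
$$X=\{(n,y):n\in\mathbb N,\ y\in I^{d_n+1}\},$$
$$S=\{(n,y)\in X:\ y\text{ is }g\text{-marked, or }h(y_0)\ge n\}.\tag{5}$$
The labels of $(n,y)$ are $\varnothing,y^0,\dots,y^{d_n}$. A *tree* is a set of labels closed under initial segments. The labels of any point of $W_r(X)$, or of any measure on $W_r(X)$, form a countable tree.

The first lemma shows that the set $\{h\ge n\}$ can be seen at order $d_n$.

**Lemma 18.** *For the space (5) and each $n$, there is a Borel map $\psi_n:I\to W_{d_n}(X)$ with $\psi_n^{-1}W_{d_n}(S)=\{x:h(x)\ge n\}$.*

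*Proof.* Let $d=d_n$. For $u\in I^{j+1}$, $0\le j\le d$, define $\omega(u)\in W_{d-j}(X)$ by downward induction on $j$. For $j=d$, put $\omega(u)=(n,u)$. For $j<d$, put
$$\omega(u)=\langle s_0,\ \omega(u,\cdot)_*\lambda\rangle .$$
These maps are Borel.

We claim that $\omega(u)\in W_{d-j}(S)$ if and only if $u$ is $g$-marked or $h(u_0)\ge n$. For $j=d$ this is (5). For $j<d$, by (F2), we have $\omega(u)\in W_{d-j}(S)$ if and only if
$$\{t\in I:\omega(u,t)\in W_{d-j-1}(S)\}$$
is $\lambda$-thick. By induction, this set is $I$ if $u$ satisfies the condition, and it is the countable set $M_g(u)$ otherwise. This proves the claim.

A sequence of length one is never marked, so $\psi_n(x)=\omega((x))$ works. ∎

The second lemma shows that these sets cause no obstruction at lower orders. The reason is a pigeonhole argument. A point of $W_k(X)$ leads to a state in $k+1$ stages. If $k+2$ initial segments of the state are undetermined at the outset, two consecutive ones become determined at the same stage, and the step between them can be marked.

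**Lemma 19.** *If $k,b\in\mathbb N$ and $d_n>k$ for all $n>b$, then the space (5) satisfies $(K_k)$.*

*Proof.* Let $(Y,\mu)$ and $\varphi_i:Y\to W_k(X)$ be as in (2), with every $\varphi_i^{-1}W_k(S)$ thick. Put $P_i=(\varphi_i)_*\mu$ and $C=\bigcup_i\operatorname{lab}(P_i)$. The set $C$ is a countable tree.

For $f\in\mathbb F$, let $U^f$ consist of the points $(n,y)\in X$ that satisfy at least one of the following:

- $y$ is $f$-marked;
- $n\le b$ and $h_f(y_0)\ge n$;
- $y^0\in C$ and $h(y_0)\ge n$.

The third condition defines a Borel set that does not depend on $f$. So $(U^f)$ is local and $\preceq_b$-monotone.

For a countable tree $D$ and $0\le j\le k+1$, put
$$E(j,D)=\{(n,y)\in X:n>b,\ y^j\notin D\}.$$
This is well defined because $d_n\ge k+1$ for $n>b$. We have
$$U^g\subseteq S\subseteq U^g\cup E(0,C).\tag{6}$$

For $r=0,\dots,k$ we prove two statements, for all $f\in\mathbb F$ and all countable trees $D$.

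**(a$_r$)** If $w\in W_r(U^f\cup E(k-r,D))$, then $w\in W_r(U^{f'})$ for some $f'\in\mathbb F$ that equals $f$ on $D$.

**(b$_r$)** If $P\in\Delta(W_r(U^f\cup E(k-r,D)))$ and $\operatorname{lab}(P)\subseteq D$, then $P\in\Delta(W_r(U^f))$.

First, (a$_r$) implies (b$_r$). The family $A^f=W_r(U^f)$ is local by Lemma 15. By (a$_r$), the analytic set $A^{f,D}$ contains a $P$-thick set, so it has measure one. Lemma 14 now gives (b$_r$).

Next we prove (a$_r$), assuming (b$_{r-1}$) if $r\ge1$. Put $j=k-r$ and $D'=D\cup\operatorname{lab}(w)$. Obtain $f'$ from $f$ as follows: for each $u\in D'\setminus D$, add to $M_f(u)$ all $t$ with $(u,t)\in D'$, and leave $h_f$ unchanged. Then $f'\in\mathbb F$, $f'=f$ on $D$, and $U^f\subseteq U^{f'}$.

If $(n,y)\in E(j,D)$ and $y^{j+1}\in D'$, then $y^j\in D'\setminus D$, so $y$ is $f'$-marked. Therefore
$$U^f\cup E(j,D)\subseteq U^{f'}\cup E(j+1,D').\tag{7}$$

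All labels of the state component $s$ of $w$ lie in $D'$. So $s\notin E(j+1,D')$, and (7) gives $s\in U^{f'}$. This settles the case $r=0$.

For $r\ge1$, let $P$ be a belief component of $w$. We have $\operatorname{lab}(P)\subseteq D'$, and by (7),
$$P\in\Delta\big(W_{r-1}(U^{f'}\cup E(k-(r-1),D'))\big).$$
Statement (b$_{r-1}$) gives $P\in\Delta(W_{r-1}(U^{f'}))$. Thus $w\in W_r(U^{f'})$, which completes the induction.

By (6) and (b$_k$), the set $W_k(U^g)$ is $P_i$-thick for every $i$. By (F2) and Lemma 16, $\bigcap_i\varphi_i^{-1}W_k(U^g)$ is $\mu$-thick. Since $U^g\subseteq S$, this proves (2). ∎

*The proof of Theorem 7.* The implications are Lemmas 9 and 10. By (3), the sets $\{h\ge n\}$ are $\lambda$-thick. They decrease and have empty intersection.

For part 1, take $d_n=k$ for all $n$ in (5). Lemma 18 shows that $(K_k)$ fails. Lemma 19 gives all the lower conditions.

For part 2, take $d_n=n$. Lemma 19 gives every $(K_k)$ with $k\in\mathbb N$. The maps $\iota_n\psi_n$ pull $W_\infty(S)$ back to $\{h\ge n\}$. So $(K_\infty)$ fails, and hence (H) fails. In both parts $X$ is Borel isomorphic to $I$.

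For part 3, label $x\in I$ by $\varnothing$ and $(x)$. The family $\{x:h_f(x)\ge1\}$ is local and $\preceq_1$-monotone. So $\{h\ge1\}$ satisfies (H) by Corollary 17. Every uncountable Borel set carries an atomless measure, so $\{h\ge1\}$ is a Bernstein set by (3). ∎

*The proof of Theorem 8.* For part 1, label $(n,x)\in\mathbb N\times I$ by $\varnothing$ and $(x)$. For $j=0,1$, put
$$A_j^f=\{(n,x):h_f(x)=j\ \text{ or }\ h_f(x)\ge n+2\}.$$
Let $v\preceq v'$ mean that $v=v'$ or that the second component of $v'$ is $j$. This preorder is countably directed, and $(A_j^f)$ is local and monotone for it. So both $A_0^g$ and $A_1^g$ satisfy (H).

The maps $x\mapsto((n,x),(n,x))$ pull $A_0^g\times A_1^g$ back to $\{h\ge n+2\}$. Hence the product fails $(K_0)$.

Part 2 is Lemma 10. Part 3 is proved in Appendix B. ∎

## 5 Related papers

Heifetz and Samet (1999) use a product $\prod_nA_n$ of decreasing $\lambda$-thick sets with empty intersection. Fix points $a_n\in A_n$. The maps $x\mapsto(x,\dots,x,a_{n+1},a_{n+2},\dots)$ pull this product back to $A_n$, so it fails $(K_0)$. Their example therefore leaves open whether hierarchies present any difficulty beyond that of ordinary stochastic processes on $S$. Theorem 7 shows that they do, at every order and again in the limit.

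Pintér (2008, Lemma 20) objects to their example because a certain diagonal is not measurable. By (F1), however, a measure can be induced from a nonmeasurable set; that set only has to be thick.

Pintér's own proof uses the following notion. An inverse sequence of probability spaces $(Y_n,\mu_n)$ with maps $\pi_n:Y_{n+1}\to Y_n$ is *$\varepsilon$-complete* if
$$\mu_{n+1}^*(\pi_n^{-1}A)=\mu_n^*(A)\quad\text{for all }n\text{ and all }A\subseteq Y_n .$$
He argues that hierarchies can be embedded in $\varepsilon$-complete sequences. He then applies the statement that every $\varepsilon$-complete sequence has an inverse limit (his Theorem 22, quoted from Pintér, 2010). Our first proposition determines when all hierarchies are themselves $\varepsilon$-complete.

**Proposition 20.** *Under Assumption 1, every hierarchy over $S$ is $\varepsilon$-complete if and only if $S$ satisfies (UM).*

*Proof.* Under (UM), $W_n(S)$ is universally measurable by Lemma 3. So it has $\mu_n$-measure one in $W_n(X)$, and (F1) and (F2) give $\varepsilon$-completeness.

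Otherwise, take $X=I$, a measure $\nu$ as in Lemma 3, and a point $s_1\in S\setminus\{s_0\}$. Put
$$\psi(x)=\big\langle s_0,\ x\,\delta_{\langle s_0,\delta_x\rangle}+(1-x)\,\delta_{\langle s_1,\delta_x\rangle}\big\rangle\in W_2(I).$$
Then $\psi^{-1}W_2(S)=S$, so the marginals $\mu_n$ of $(\iota_2\psi)_*\nu$ form a hierarchy over $S$.

The map $q_1\psi(x)=\langle s_0,x\delta_{s_0}+(1-x)\delta_{s_1}\rangle$ is injective and takes values in $W_1(S)$. For $A=q_1\psi(I\setminus S)$, fact (F2) gives
$$\mu_1^*(A)=1,\qquad\mu_2^*\big(q_1^{-1}A\cap W_2(S)\big)=0.\qquad ∎$$

Thus $\varepsilon$-completeness of all hierarchies never reaches beyond (UM), although (H) does. The second proposition refutes the extension theorem as it is quoted in Pintér (2008).

**Proposition 21.** *Over some $S\subseteq[0,1]$ there is an $\varepsilon$-complete hierarchy that has no inverse limit, and hence is not a type.*

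*Proof.* Let $\kappa$ be the least cardinality of a non-null subset of $I$. The rational translates modulo $1$ of such a set form a $\lambda$-thick set $Y$ of cardinality $\kappa$. Well-order $Y$ by $\prec$ in order type $\kappa$. Every proper initial segment is null. Put
$$D_n=\{y\in Y^{n+1}:y_0\succ y_1\succ\dots\succ y_n\},$$
and let $\pi$ delete the last coordinate.

We claim that for $n\ge1$ and every Borel set $B\subseteq I^{n+1}$ there is a Borel set $B'\subseteq I^n$ with
$$\lambda^n(B')\ge\lambda^{n+1}(B),\qquad B'\cap D_{n-1}\subseteq\pi(B\cap D_n).\tag{8}$$

Write $B^t=\{u:(u,t)\in B\}$. Choose a countable set $Y_0\subseteq Y$ that maximizes the measure of $G=\bigcup_{t\in Y_0}B^t$. The Borel set of those $t$ with $\lambda^n(B^t\setminus G)=0$ contains $Y$, so it has measure one. By Fubini's theorem, $\lambda^n(G)\ge\lambda^{n+1}(B)$.

Let $Z$ be a Borel null set containing every point of $Y$ that equals or precedes some point of $Y_0$. Put $B'=\{u\in G:u_{n-1}\notin Z\}$. If $u\in B'\cap D_{n-1}$, then $(u,t)\in B$ for some $t\in Y_0$, and $t\prec u_{n-1}$. This proves (8).

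By (8) and induction, every $D_n$ is thick. If $A\subseteq D_{n-1}$ and $B$ misses $D_n\cap\pi^{-1}A$, then $B'$ misses $A$. Hence
$$(\lambda^{n+1})^*(D_n\cap\pi^{-1}A)=(\lambda^n)^*(A),\tag{9}$$
the inequality $\le$ being trivial.

Now let $X=\bigsqcup_nI^{n+1}$ and $S=\bigsqcup_nD_n$. For $y\in I^{n+1}$, put
$$\chi_n(y)=\langle y^0,\delta_{\langle y^1,\delta_{\,\cdots\,\langle y^{n-1},\delta_{y^n}\rangle}\rangle}\rangle\in W_n(X),$$
where $\chi_0(y)=y$. Then $q_n\chi_{n+1}=\chi_n\pi$ and $\chi_n^{-1}W_n(S)=D_n$. So the measures $(\chi_n)_*\lambda^{n+1}$ form a hierarchy over $S$. It is $\varepsilon$-complete by (F1), (F2) and (9).

Its unique extension to $W_\infty(X)$ is the image of $\lambda^{\mathbb N}$ under the map defined by the $\chi_n$. The preimage of $W_\infty(S)$ under this map is empty, because $Y$ has no infinite decreasing sequence. By (F2), the hierarchy has no extension to $W_\infty(S)$. ∎

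## 6 Conclusion

For subsets of $[0,1]$ and finitely many players, the statement that every hierarchy of beliefs is a type is strictly weaker than universal measurability. It is strictly stronger than Kolmogorov's theorem at all finite orders together. It cannot be recovered from $\varepsilon$-completeness of the individual hierarchy.

All results except part 3 of Theorem 8 are proved in ZFC. We do not know whether that part needs the continuum hypothesis.

## Appendix A: The proof of Lemma 12

We use the following theorem of Mycielski (1967). If $R\subseteq I^2$ is Lebesgue null, then there is a nonempty perfect set $P\subseteq I$ such that $(x,x')\notin R$ for all distinct $x,x'\in P$. By the measure isomorphism theorem (Kechris, 1995, 17.41), the corresponding statement holds on any atomless standard Borel probability space, with $P$ a set of cardinality $\mathfrak c$.

In a test we may take $Y$ to be a Borel subset of $I$, so there are $\mathfrak c$ tests. List them in order type $\mathfrak c$. We define $g$ at countably many new labels at each stage, so fewer than $\mathfrak c$ labels have been used before any stage.

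For the current test, put $d(y)=\{\ell_i(y):i\in\mathbb N\}\setminus C$. If $\mu$ has an atom $y$, then $d(y)=\emptyset$ and every function passes. Otherwise, by Fubini's theorem, the Borel set
$$\{(y,y'):d(y)\cap d(y')\ne\emptyset\}$$
is $\mu\otimes\mu$-null. Mycielski's theorem gives $\mathfrak c$ points whose sets $d(y)$ are pairwise disjoint. For one of these points, $d(y)$ contains no used label.

Put $g(\ell_i(y))=v_i(y)$ for $\ell_i(y)\in d(y)$. This is unambiguous by Definition 11, and it ensures that the test is passed. After the last stage, define $g$ arbitrarily at the remaining labels. ∎

## Appendix B: The proof of part 3 of Theorem 8

Take $X=I$, and let $\nu$ be given by Lemma 3.

*Step 1: the space $S'$.* There are a set $E\subseteq I$ and a colouring $\gamma:E\to\mathbb N\cup\{\infty\}$ with the following properties.

(i) Every colour class is $\nu$-thick, and $\gamma(x)=\infty$ exactly when $x\notin S$.

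(ii) For every $\nu^p$-null Borel set $Z\subseteq I^p$, there is a countable set $F\subseteq E$ such that $Z$ contains no tuple of distinct points of $E\setminus F$.

To construct them, use the continuum hypothesis to list the symmetric null Borel sets as $Z_\alpha\subseteq I^{p_\alpha}$, $\alpha<\omega_1$. Also list all pairs $(B_\alpha,\gamma_\alpha)$ consisting of a Borel set of positive measure and a colour.

Choose distinct points $x_\alpha\in B_\alpha$, with $x_\alpha\in S$ exactly when $\gamma_\alpha<\infty$, subject to the following requirement. For $\beta\le\alpha$, consider the tuples of distinct points of $\{x_\delta:\beta\le\delta\le\alpha\}$. At each such tuple of length less than $p_\beta$, the section of $Z_\beta$ must be null. No such tuple of length $p_\beta$ may lie in $Z_\beta$.

By induction and Fubini's theorem, this excludes only a null set of choices of $x_\alpha$. The choice is possible because $S$ and $I\setminus S$ are thick. Put $E=\{x_\alpha:\alpha<\omega_1\}$ and $\gamma(x_\alpha)=\gamma_\alpha$. Properties (i) and (ii) follow.

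Let
$$S'=\{(n,x)\in\mathbb N\times E:\gamma(x)\ge n\}.$$
The maps $x\mapsto(x,(n,x))$ pull $S\times S'$ back to $\{x\in E:n\le\gamma(x)<\infty\}$. These sets are thick and decrease to $\emptyset$, so $S\times S'$ fails $(K_0)$. It remains to prove (H) for $S'$.

*Step 2: a thickness criterion.* In this appendix the labels are points of $X'=\mathbb N\times I$, and no empty label is used. Let $Y$ be a standard Borel space with Borel label maps $\ell_i=(n_i,\xi_i):Y\to X'$. Define $\operatorname{lab}(y)$ and $\operatorname{lab}(\mu)$ as before. Let $C_\mu$ be the projection of $\operatorname{lab}(\mu)$ to $I$, and put $Y'=\{y:\operatorname{lab}(y)\subseteq S'\}$.

Call $\mu$ *regular* if the following holds for all indices $i_1,\dots,i_p$. On the event that $\xi_{i_1},\dots,\xi_{i_p}$ are distinct and outside $C_\mu$, their joint law is absolutely continuous with respect to $\nu^p$.

The regular measures form a Borel set. Indeed, the restricted laws are Borel in $\mu$ by (F3), and absolute continuity can be tested by the $\varepsilon$–$\delta$ criterion on a countable generating field. We claim that
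$$Y'\text{ is }\mu\text{-thick}\iff\mu\text{ is regular and }\operatorname{lab}(\mu)\subseteq S'.\tag{10}$$

Suppose $Y'$ is thick. Then $\operatorname{lab}(\mu)\subseteq S'$. If regularity failed, then with positive probability some tuple of the $\xi_i$ would be distinct, outside $C_\mu$, and in a null Borel set $Z$. Take $F$ from (ii), and discard the null event that a coordinate lies in $F\setminus C_\mu$. The remaining event has positive measure and misses $Y'$, a contradiction.

Conversely, assume the right side of (10), and put $A=C_\mu\cup\gamma^{-1}(\infty)$. Given $\xi_0,\dots,\xi_{i-1}$, the conditional law of $\xi_i$ is almost surely the sum of two measures. One is absolutely continuous with respect to $\nu$, and the other is carried by $C_\mu\cup\{\xi_0,\dots,\xi_{i-1}\}$. To see this, split into the countably many events that specify the coincidences among the earlier values and their values in $C_\mu$, and apply regularity on each.

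Choose kernels that have this form everywhere, replacing them by $\nu$ on Borel null sets. At each point of $A^i$, the set $A$ is thick for the kernel. So the kernels restrict to $A$.

Ionescu Tulcea's theorem, which holds on arbitrary measurable spaces, now gives a measure on $A^{\mathbb N}$ whose image in $I^{\mathbb N}$ is the law of $(\xi_i)_i$. By (F1) and (F2), the set $\{y:\xi_i(y)\in A\text{ for all }i\}$ is thick. Almost surely, every $\ell_i(y)$ with $\xi_i(y)\in C_\mu$ lies in $\operatorname{lab}(\mu)\subseteq S'$. Every label with $\xi_i(y)\in\gamma^{-1}(\infty)$ also lies in $S'$. Thus $Y'$ is thick, proving (10).

*Step 3: property (H).* Let each point of $X'$ be its own only label, and label $W_n(X')$ as before. The label sets are nonempty because they contain the state. By (10) and induction, there are Borel sets $G_n$ with
$$W_n(S')=\{w\in G_n:\operatorname{lab}(w)\subseteq S'\}.$$

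Let $\mu$ satisfy the left side of (1) for $S'$. Then every $p_n^{-1}G_n$ has measure one. Label $w\in W_\infty(X')$ by $\bigcup_n\operatorname{lab}(p_nw)$.

For each $n$, the set on which all labels from the orders at most $n$ lie in $S'$ contains $p_n^{-1}W_n(S')$, and so is thick. Apply (10) to these labels. Any finitely many label maps come from finitely many orders, so $\mu$ is regular and $\operatorname{lab}(\mu)\subseteq S'$ for the full labelling.

By (10) again, $\{w:\operatorname{lab}(w)\subseteq S'\}$ is thick. Its intersection with $\bigcap_np_n^{-1}G_n$ is $W_\infty(S')$, which is therefore thick. Lemma 5 completes the proof. ∎
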